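\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\CUL}{\mathscr{C}_{\mathrm{UL}}}
\newcommand{\CR}{\mathscr{C}_{\mathrm{R}}}
\newcommand{\PNP}{\mathsf{P}=\mathsf{NP}}
\newcommand{\T}{^{\mathrm{T}}}

\title[How many digits does trust cost?]{How many digits does trust cost? A sharp double-precision threshold for LASSO feature selection and linear programming}
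\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An algorithm that reads inexact data is trustworthy if it never returns a wrong answer. Such an algorithm needs about $\log_2\CC$ digits of its input, where $\CC$ is the condition number of the task at hand. We show that, for basic tasks in convex optimisation, polynomial time multiplies this number by exactly two. Whether the LASSO selects a given feature can be decided in polynomial time from $2\log_2\CC$ digits, up to a term logarithmic in the size of the data, even when the support as a whole is ill-posed. The factor $2$ can be lowered if and only if $\PNP$. We classify all non-constant questions about a fixed set of features. Those satisfying a simple exchange condition obey the same law. The others, such as whether two features are both selected, have no trustworthy algorithm with cost polynomial even in $\CC$, unless $\PNP$. Approximating a minimiser belongs to the first class in the $\ell^\infty$ norm and to the second in the $\ell^p$ norms with $p<\infty$. For linear programming the threshold is again $2$, up to a term logarithmic in Renegar's condition number.
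\end{abstract}

\maketitle

\section{Introduction}

The LASSO \cite{Tib96} is used to decide which variables in a data set deserve attention, and the decision is nearly always computed from approximate data. Bastounis, Cucker and Hansen \cite{BCH1} asked when such a computation can be trusted. They introduced a condition number $\CUL$, the reciprocal of the distance to a change of support, and gave an algorithm that never errs and finds the support in time polynomial in the dimensions and $\log\CUL$.

This guarantee is all or nothing. A tie between two features makes $\CUL$ infinite, and nothing is then learnt about the others. Yet one often wants to know only whether a particular feature is selected, or roughly what the coefficients are. Each such request has its own condition number, which can be small when $\CUL=\infty$. We determine which requests can be met efficiently, and what they cost in precision.

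\begin{definition}\label{def:task}
Fix a rational $\lambda>0$. For an input $\iota=(y,A)\in\R^m\times\R^{m\times N}$ let
\[
\Sol(\iota):=\operatorname*{argmin}_{x\in\R^N}\ \|Ax-y\|_2^2+\lambda\|x\|_1 .
\]
A \emph{task} is a family of sets $G_\xi\subseteq\R^N$ indexed by the possible \emph{answers} $\xi$. The answer $\xi$ is \emph{correct} for $\iota$ if $\Sol(\iota)$ meets $G_\xi$. We study two kinds of task.
\begin{enumerate}
\item[(a)] A \emph{question} is a map $Q$ defined on the subsets of $[k]=\{1,\dots,k\}$, where $k$ is fixed and $N\ge k$. Here $G_\xi=\{x\mid Q(\supp(x)\cap[k])=\xi\}$.
\item[(b)] In \emph{approximation in $\ell^p$} a rational $\epsilon>0$ is given, the answers are the vectors $\xi\in\mathbb{Q}^N$, and $G_\xi=\{x\mid\|x-\xi\|_p\le\epsilon\}$. The exponent $p\ge1$ is fixed, and is rational or infinite.
\end{enumerate}
\end{definition}

\begin{remark}[Inexact input and trust]
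As in \cite{BCH1}, an algorithm may request the input to any finite number of binary digits. It is \emph{trustworthy} if every answer it returns is correct; it is allowed to run forever. Details are in Section~\ref{sec:model}.
\end{remark}

The paper answers the following questions.
\begin{quote}
\emph{Which tasks have trustworthy algorithms that are efficient on all well-conditioned inputs? Must an efficient algorithm read more digits than an inefficient one, and if so, how many more?}
\end{quote}

\subsection{Condition and the number of digits}
Let $\|\iota\|$ be the largest absolute value of an entry of $\iota$. The \emph{stability radius} and the \emph{condition number} of a task at $\iota$ are
\begin{equation}\label{eq:cond}
\begin{split}
\rho(\iota)&:=\sup\{\delta\ge0\mid\text{some answer is correct for all }\iota'\text{ with }\|\iota'-\iota\|<\delta\},\\
\CC(\iota)&:=\max\{1,1/\rho(\iota)\}.
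\end{split}
\end{equation}
This is the quantity that governs trust. A trustworthy algorithm can be made to halt on every input with $\CC<\infty$, and none can guarantee an answer from fewer than $\log\CC-1$ digits (Lemma~\ref{lem:info}). All logarithms are to base $2$.

\subsection{Generalised hardness of approximation and P versus NP}
Generalised hardness of approximation \cite{BHV} describes phase transitions in the accuracy of the output. These are caused by lack of information and hold whether or not $\PNP$. In \cite{BCH1} it is proposed to combine this theory with condition numbers, so as to learn when algorithms can be both trustworthy and efficient. We find that the combination has a further phase transition, in the accuracy of the input. Between $\log\CC$ and $2\log\CC$ digits the data determine the answer, and the optimisation problem is easy, but it is NP-hard to know that one may stop.

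\section{Main Results}

We measure the size of the data and the collinearity of the design by
\[
\size(\iota):=(m+N)\bigl(1+\max\{1,\|\iota\|\}\bigr),\qquad
\kappa(A):=\max\Bigl\{1,\ \sup_{x\ne0}\frac{\|x\|_2}{\|Ax\|_2}\Bigr\}\in[1,\infty].
\]
A trustworthy algorithm has \emph{type $(\alpha,\beta)$}, where $\alpha,\beta\ge0$, if it halts whenever $\CC(\iota)<\infty$ and reads at most
\[
\alpha\log\CC(\iota)+\beta\log\kappa(A)+\mathcal{O}(\log\size(\iota))
\]
digits, with $0\cdot\infty=0$. It runs in \emph{polynomial time} if its cost is polynomial in $m$, $N$, $\log\size(\iota)$, $\log\CC(\iota)$ and, where relevant, the bit-size of $\epsilon$. Constants may depend on $\lambda$, $Q$ and $p$.

\begin{definition}
A question $Q$ is \emph{coherent} if, for all $S\subseteq[k]$ and all distinct $i,j\in S$,
\[
Q(S\setminus\{i\})=Q(S\setminus\{j\})\quad\Longrightarrow\quad Q(S)=Q(S\setminus\{i\}).
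\]
\end{definition}

The questions ``is feature 1 selected?'', ``is any of the features $1,\dots,k$ selected?'' and ``which of them are selected?'' are coherent. The question ``are features 1 and 2 both selected?'' is not.

\begin{theorem}\label{thm:two}
Let the task be a non-constant coherent question, or approximation in $\ell^\infty$.
\begin{enumerate}
\item If $\alpha<1$, there is no trustworthy algorithm of type $(\alpha,\beta)$.
\item If $\alpha\ge1$ and $\alpha+\beta<2$, there are trustworthy algorithms of type $(\alpha,\beta)$. One of them runs in polynomial time if and only if $\PNP$.
\item If $\alpha\ge1$ and $\alpha+\beta\ge2$, there is a polynomial time trustworthy algorithm of type $(\alpha,\beta)$. A single algorithm serves all such pairs: the number of digits it reads is at most
\begin{equation}\label{eq:digits}
\log\CC(\iota)+\log\min\{\CC(\iota),\kappa(A)\}+\mathcal{O}(\log\size(\iota)).
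\end{equation}
\end{enumerate}
\end{theorem}

Taking $\beta=0$, computing from $\alpha\log\CC$ digits is impossible for $\alpha<1$, NP-hard for $1\le\alpha<2$, and easy for $\alpha\ge2$. For the remaining tasks no amount of precision helps.

\begin{theorem}\label{thm:hard}
Let the task be a question that is not coherent, or approximation in $\ell^p$ with $p<\infty$, or finding the number $|\supp(x)|$ of selected features. There is a trustworthy algorithm that halts whenever $\CC(\iota)<\infty$. Unless $\PNP$, none has cost polynomial in $\size(\iota)$, $\CC(\iota)$ and the bit-size of $\epsilon$.
\end{theorem}

The factor $2$ does not depend on having a quadratic loss. For a linear program $\iota=(A,b,f)$ let $\Sol(\iota)$ be the set of minimisers of $f\T x$ subject to $Ax=b$, $x\ge0$, and define $\rho$, $\CC$ and $\size$ as before. Let $\rho_{\mathrm R}(\iota)$ be the distance from $\iota$ to the programs with no minimiser. Then $\CR:=\max\{1,1/\rho_{\mathrm R}\}$ is Renegar's condition number \cite{Ren94,Ren95} without normalisation, and $\CR\le\CC$.

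\begin{theorem}\label{thm:LP}
For linear programs, let the task be the question ``is $x_1>0$?'', or approximation in $\ell^\infty$. Consider trustworthy algorithms that halt whenever $\CC(\iota)<\infty$ and read at most
\[
\alpha\log\CC(\iota)+\mathcal{O}\bigl(\log(\size(\iota)\,\CR(\iota))\bigr)
\]
digits. For $\alpha<1$ there are none. For $1\le\alpha<2$ they exist, and one of them runs in polynomial time if and only if $\PNP$. For $\alpha\ge2$ one of them runs in polynomial time.
\end{theorem}

\begin{remark}[{\bf Trust, one feature at a time}]
Let $\CC_j$ be the condition number of the question whether feature $j$ is selected. One run of our algorithm settles each feature $j$ after $2\log\CC_j+\mathcal{O}(\log\size)$ digits, whatever happens to the other features. Since $\CC_j\le\max\{1,\CUL\}$, it also finds the whole support when $\CUL<\infty$. Our lower bounds are worst-case statements with $k$ fixed. They do not apply to the task of finding the whole support.
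\end{remark}

\begin{remark}[{\bf The difficulty lies in knowing when to stop}]
If a bound $B\ge\CC(\iota)$ is supplied, every question can be answered in polynomial time from $\log B+\mathcal{O}(1)$ digits. By Lemma~\ref{lem:basic}, it suffices to evaluate $Q$ at a basic minimiser of the approximate input. For these problems, certifying a good bound on the condition number is therefore harder than solving the problem given the bound, unless $\PNP$.
\end{remark}

\begin{remark}[{\bf Some minimiser or every minimiser}]
Definition~\ref{def:task} follows \cite{BCH1,BHV} in accepting an answer that fits some minimiser. If it must fit every minimiser, Proposition~\ref{prop:all} holds by definition. That proposition is our only use of coherence, so Theorem~\ref{thm:two} then holds for all non-constant questions.
\end{remark}

\subsection{Connection to previous work}
We indicate the closest results and the ideas that we borrow.

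\smallskip
\noindent\emph{Condition and approximate data:} Renegar \cite{Ren95} proposed judging an algorithm both by its cost and by how its demand for accurate data compares with the least accuracy that suffices; see also Filipowski \cite{Fil}. Cheung and Cucker \cite{ChC} treat the optimal basis of a linear program, and \cite{BCH1,BCH2} treat the LASSO support. The algorithm of \cite{BCH1} reads $\mathcal{O}(\log(\CUL\cdot\size))$ digits, with an unspecified constant. Cucker \cite{Cuc} develops complexity classes with condition and proves a hierarchy theorem for precision. We know of no earlier proof that polynomial time forces a multiplicative loss of digits for the LASSO or for linear programming.

\smallskip
\noindent\emph{Generalised hardness of approximation:} Approximating minimisers from inexact input is the extended Smale's 9th problem of Bastounis, Hansen and Vla\v{c}i\'c \cite{BHV}. Their results concern specified classes of inputs, and they show that checking an output can be harder, in the sense of computability, than producing one. We consider all inputs at once and measure each against its own condition number.

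\smallskip
\noindent\emph{Interval data and robustness:} Exact robustness thresholds are often NP-hard to compute \cite{PR,Hla}. This does not imply a loss in our sense, because even a polynomial factor in $\rho$ amounts to $\mathcal{O}(\log\size)$ digits. We need hardness of telling $\rho$ from $\rho^2$. Closest in spirit is Kreinovich's threshold \cite{Kre} for the accuracy with which the range of a function over a small box can be estimated. Li, Lai and Cui \cite{LLC} use gradient methods to search for perturbations that add or remove chosen LASSO features.

\smallskip
\noindent\emph{Ingredients of the proofs:} The square root estimates behind our upper bounds are of a known kind. They appear in the Br{\o}ndsted--Rockafellar theorem \cite{BR}, in active set identification \cite{FFK} and in gap safe screening \cite{FGS}. What we add is the comparison with $\CC$ and the proof that the square root is unavoidable. Theorem~\ref{thm:hard} draws on the hardness of degeneracy testing \cite{CKM} and of norm maximisation over parallelotopes \cite{BGKL}. We need versions that survive inverse polynomial perturbations, and prove them directly.

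\section{Examples -- Where the factor two comes from}

In both examples $\lambda=2$. A vector $x$ is then a minimiser exactly when the \emph{correlations} $A\T(y-Ax)$ lie in $[-1,1]$ and equal $\sgn(x_i)$ on the support.

\begin{example}
Let $y=(2,2)$ and $A=\left(\begin{smallmatrix}1&0&0\\0&1&1\end{smallmatrix}\right)$. The minimisers are $(1,t,1-t)$ with $0\le t\le1$, so $\CUL=\infty$. Feature 1 is nevertheless selected for all nearby inputs, and our algorithm certifies this.
\end{example}

\begin{example}
For small $\gamma>0$ and $s\in\{0,1\}$ let
\[
y=\begin{pmatrix}2\\0\\1-\gamma/2\end{pmatrix},\qquad A=\begin{pmatrix}0&1&1\\s&\gamma&-\gamma\\1&0&0\end{pmatrix}.
\]
For both values of $s$ the minimiser is $(0,\frac12,\frac12)$, with correlations $(1-\gamma/2,1,1)$. If $s=0$, any $x$ with $x_1\neq0$ violates optimality by at least $\gamma/2$. If $s=1$, the point $(\gamma/4,0,1)$ violates it by only $3\gamma^2/4$. By Proposition~\ref{prop:kkt}, selecting feature 1 takes a perturbation of order $\gamma$ in the first case, while order $\gamma^2$ suffices in the second. With many nearly equal pairs of columns, we will make the choice between these two cases depend on the maximum cut of a graph.
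\end{example}

\section{Preliminaries on the computational model}\label{sec:model}

An algorithm is a Turing machine that is given $m$, $N$ and $\epsilon$ exactly, and accesses $\iota$ through an oracle. On query $n$, the oracle returns $\iota_n$ with entries in $2^{-n}\mathbb{Z}$ and $\|\iota_n-\iota\|\le2^{-n}$. All guarantees must hold for every such oracle. The algorithm \emph{reads $n$ digits} if its largest query is $n$. The \emph{rounding oracle} rounds each entry to a nearest multiple of $2^{-n}$.

\begin{lemma}\label{lem:info}
For each of our tasks the following hold.
\begin{enumerate}
\item A trustworthy algorithm that halts on $\iota$ with the rounding oracle reads at least $\log\CC(\iota)-1$ digits. In particular, $\CC(\iota)<\infty$.
\item Some trustworthy algorithm halts whenever $\CC(\iota)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the run in (1) reads $n$ digits, the replies it receives are valid for every input within $2^{-n-1}$ of $\iota$. Its answer is correct for all of these, so $\rho(\iota)\ge2^{-n-1}$.

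For (2), enumerate the answers. At stage $n$, test whether one of the first $n$ answers is correct for all inputs within $2^{-n}$ of $\iota_n$, and if so return it. This is a first-order sentence over the reals, so it is decidable by Tarski's theorem. If $\rho(\iota)>0$, the test eventually succeeds.
\end{proof}

We use two further classical results. First, linear and convex quadratic programs with rational data can be solved exactly in polynomial time \cite{KTK}. This includes the LASSO, on writing $x$ as a difference of non-negative vectors. Second, \textsc{Max-Cut} is NP-complete \cite{GJS}. An instance consists of a simple graph $(V,E)$ with $\nu$ vertices and an integer $1\le q\le|E|$. It is \emph{positive} if some cut has at least $q$ edges, and \emph{negative} otherwise.

Let $D$ be the set of $2|E|$ arcs obtained by orienting each edge both ways, and let $\bar e$ be the reverse of the arc $e$. For $t\in\R^V$ and $e=(u,v)$ put $\Delta_et:=t_u-t_v$, and let
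\[
\cut(t):=\sum_{e\in D}(\Delta_et)_+=\sum_{\{u,v\}\in E}|t_u-t_v|.
\]
This function is convex and positively homogeneous. Its maximum over $[0,1]^V$ is attained in $\{0,1\}^V$ and is the size of a largest cut.

\section{Standard facts about the LASSO}

Multiplying $y$, $x$ and $\epsilon$ by $2/\lambda$ reduces the problem to the case $\lambda=2$. This changes $\CC$ and $\size$ by bounded factors, and the number of digits by $\mathcal{O}(1)$. We assume $\lambda=2$ from now on. Write $a_i$ for the columns of $A$ and $c(x):=A\T(y-Ax)$ for the correlations. Let $\mathfrak{s}(t):=\{\sgn(t)\}$ for $t\ne0$ and $\mathfrak{s}(0):=[-1,1]$. The following can be found in \cite{BCH1,Tib13}.
\begin{description}
\item[(L1)] $\Sol(\iota)$ is non-empty, compact and convex, and $Ax$ is constant on it.
\item[(L2)] $x\in\Sol(\iota)$ if and only if $c_i(x)\in\mathfrak{s}(x_i)$ for all $i$.
\end{description}
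Call a minimiser \emph{basic} if the columns in its support are linearly independent. Part (1) below uses the column shrinking device of \cite{BCH1,BHV}.

\begin{lemma}\label{lem:basic}
Let $x\in\Sol(\iota)$ have support $T$.
\begin{enumerate}
\item If $x$ is basic, there are inputs arbitrarily close to $\iota$ whose only minimiser is $x$.
\item If $Av=0$ and $\supp(v)\subseteq T$, then $\sum_i\sgn(x_i)v_i=0$. Moreover $x+tv\in\Sol(\iota)$ whenever $x_i(x_i+tv_i)\ge0$ for all $i$.
\end{enumerate}
In particular, $\Sol(\iota)$ is the convex hull of its basic elements.
\end{lemma}

\begin{proof}
For (1), multiply the columns outside $T$ by a number slightly less than $1$. Then $x$ still satisfies (L2), and $|c_i|<1$ for $i\notin T$. By (L1) and (L2), every minimiser is supported in $T$ and has the same image under $A$ as $x$. It therefore equals $x$.

For (2), we have $\sum_i\sgn(x_i)v_i=c(x)\T v=0$ and $c(x+tv)=c(x)$, so (L2) applies. Hence the extreme points of $\Sol(\iota)$ are basic.
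\end{proof}

\section{Characterising the condition number}\label{sec:char}

This section states the four propositions behind Theorem~\ref{thm:two}. They are proved in Section~\ref{sec:proofs}. For an input $\iota$, define
\[
X_\delta(\iota):=\bigcup_{\|\iota'-\iota\|\le\delta}\Sol(\iota'),\qquad
K_\eta(\iota):=\bigl\{x\mid\operatorname{dist}(c_i(x),\mathfrak{s}(x_i))\le\eta\text{ for all }i\bigr\}.
\]
We omit $\iota$ when it is clear. If $X_\delta\subseteq G_\xi$ for some answer $\xi$, then $\rho(\iota)\ge\delta$. Coherence gives the converse.

\begin{proposition}\label{prop:all}
Let the task be a coherent question, or approximation in any $\ell^p$. If $0\le\delta<\rho(\iota)$, then $X_\delta(\iota)\subseteq G_\xi$ for some answer $\xi$.
\end{proposition}

Up to polynomial factors, perturbing the data is the same as relaxing (L2).

\begin{proposition}\label{prop:kkt}
Let $H\ge\size(\iota)$, $0<\delta\le1$ and $0<\eta\le1/2$. Then
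\begin{enumerate}
\item $X_\delta\subseteq K_{H^4\delta}$;
\item $K_\eta\subseteq X_{H^3\eta}$;
\item $\|A(x-\tilde x)\|_2\le2H\min\{\sqrt\eta,\kappa(A)\eta\}$ for all $x,\tilde x\in K_\eta$.
\end{enumerate}
\end{proposition}

These sets need not be convex. At the price of a square root, they can be replaced by an explicit polytope.

\begin{proposition}\label{prop:poly}
Let $H\ge\size(\iota)$, $x^*\in\Sol(\iota)$, $0<\delta\le1$ and $H^6\min\{\sqrt\delta,\kappa(A)\delta\}\le\tau\le1/(4H)$. Put
\[
P_\tau:=\bigl\{x\mid\|A(x-x^*)\|_\infty\le\tau,\ \ c_i(x^*)\,x_i\ge(1-H\tau)|x_i|\text{ for all }i\bigr\}.
\]
Then $X_\delta\subseteq P_\tau\subseteq X_{H^5\tau}$.
\end{proposition}

The next result shows that no efficient method avoids this loss.

\begin{proposition}\label{prop:gap}
Let the task be as in Theorem~\ref{thm:two}, with $\epsilon=1$ in the case of approximation. To each instance of \textsc{Max-Cut} one can assign an explicit integer $H$, polynomially bounded in $\nu$, with the following property. Given a rational $0<\gamma\le H^{-8}$, one can construct in polynomial time a rational input $\iota=(y,A)$ such that $A$ is square, $\size(\iota)\le H$, $\kappa(A)\le H/\gamma$, and
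\[
\CC(\iota)\le\frac{H^5}{\gamma}\ \text{ if the instance is negative},\qquad
\CC(\iota)\ge\frac1{H^4\gamma^2}\ \text{ if it is positive}.
\]
\end{proposition}

\section{Proofs of the stated results}\label{sec:proofs}

We use the following consequences of $H\ge\size(\iota)$ without comment. First, $H\ge2(m+N)\ge4$. Second, for every input within distance $1$ of $\iota$, each data vector and each row and column of the matrix has $\ell^1$ norm at most $H$.

\subsection{Proof of Proposition~\ref{prop:all}}
Choose an open ball $B$ about $\iota$, of radius greater than $\delta$, on which some answer $\xi$ is correct. By Lemma~\ref{lem:basic}(1), every basic minimiser of every input in $B$ lies in $G_\xi$. For approximation, $G_\xi$ is convex, and the result follows from the last statement of that lemma.

For a coherent question, extend $Q$ by $Q(T):=Q(T\cap[k])$. The extension is coherent, since removing an index outside $[k]$ does not change $Q$. We prove by induction on $|T|$ that $Q(T)=\xi$ whenever $T$ is the support of a minimiser $x$ of an input $(y',A')\in B$. The basic case is done, so suppose that $A'v=0$ for some $v\ne0$ supported in $T$.

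We may replace $x$ by a nearby $\tilde x$ with the same signs, and $y'$ by $y'+A'(\tilde x-x)$. This preserves (L2) and keeps the input in $B$. We can therefore assume that the ratios $x_i/v_i$ with $v_i\ne0$ are distinct. By Lemma~\ref{lem:basic}(2), they take both signs.

Move from $x$ in the direction $v$ until a coordinate $i$ first vanishes, and in the direction $-v$ until a coordinate $j$ first vanishes. Then $i\ne j$, and we obtain minimisers with supports $T\setminus\{i\}$ and $T\setminus\{j\}$. By induction, $Q$ equals $\xi$ on both. Coherence gives $Q(T)=\xi$. \qed

\subsection{Proof of Proposition~\ref{prop:kkt}}
Write $r:=y-Ax$.

\textbf{Part (1).} Let $x\in\Sol(y',A')$, where $(y',A')$ is within $\delta$ of $\iota$, and let $r':=y'-A'x$. Comparison with the zero vector gives $\|r'\|_2^2+2\|x\|_1\le H^2$. Hence $\|r-r'\|_\infty\le\delta(1+\|x\|_1)\le H^2\delta$, and
\[
|a_i\T r-(a_i')\T r'|\le\|a_i\|_1\|r-r'\|_\infty+\|a_i-a_i'\|_2\|r'\|_2\le H^3\delta+\sqrt m\,H\delta\le H^4\delta .
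\]
Since $(a_i')\T r'\in\mathfrak{s}(x_i)$, the claim follows.

\textbf{Part (2).} For $x\in K_\eta$ we have $\frac12\|x\|_1\le c(x)\T x=r\T(y-r)\le\frac14\|y\|_2^2$. Thus
\begin{equation}\label{eq:l1}
\|x\|_1\le H^2/2 .
\end{equation}
Let $g_i$ be the point of $\mathfrak{s}(x_i)$ nearest to $c_i=c_i(x)$. If $g_i\ne c_i$, then $|g_i|=1$, so $|c_i|\ge1/2$ and $|g_i/c_i-1|\le2\eta$. Multiply each such column by $g_i/c_i$ to obtain $A'$, and put $y':=A'x+r$. Then $(A')\T(y'-A'x)=g$, so $x\in\Sol(y',A')$. The entries of $A$ have moved by at most $2H\eta$. By \eqref{eq:l1}, those of $y$ have moved by at most $H^3\eta$.

\textbf{Part (3).} Let $h:=x-\tilde x$, and define $\tilde g$ from $\tilde x$ as above. Since $\mathfrak{s}$ is monotone,
\[
0\le(g-\tilde g)\T h\le(c(x)-c(\tilde x))\T h+2\eta\|h\|_1=-\|Ah\|_2^2+2\eta\|h\|_1 .
\]
Now use $\|h\|_1\le H^2$ and, when $\kappa(A)<\infty$, also $\|h\|_1\le\sqrt N\kappa(A)\|Ah\|_2$. \qed

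\subsection{Proof of Proposition~\ref{prop:poly}}
Put $\eta:=H^4\delta$. Since $\tau\ge H^6\delta$, we have $\eta\le\tau/H^2\le1/2$. Let $x\in X_\delta$. By Proposition~\ref{prop:kkt}, $x\in K_\eta$ and
\[
\|A(x-x^*)\|_2\le2H^5\min\{\sqrt\delta,\kappa(A)\delta\}\le\tau/2 .
\]
Thus $|c_i(x)-c_i(x^*)|\le H\tau/2$, and $c_i(x^*)x_i\ge(1-\eta-H\tau/2)|x_i|\ge(1-H\tau)|x_i|$. So $x\in P_\tau$.

Conversely, let $x\in P_\tau$. Since $|c_i(x^*)|\le1$, the number $c_i(x^*)$ is within $H\tau$ of $\mathfrak{s}(x_i)$. It is also within $H\tau$ of $c_i(x)$. Hence $x\in K_{2H\tau}\subseteq X_{2H^4\tau}\subseteq X_{H^5\tau}$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}
Each vertex of the graph will have two nearly equal columns. Perturbations of size about $\gamma^2$ can share the weight within each pair at will, and so choose a cut. The arc variables then measure this cut on the scale $\gamma$, and perturbations much smaller than $\gamma$ cannot falsify the measurement.

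\subsubsection{The construction}
Let $\mu:=0$ for a question and $\mu:=2$ for approximation. The \emph{core} input has unknowns $t_v,t_v'$ for $v\in V$, $z_e$ for $e\in D$, and $w,w'$. Put $\omega:=w+w'-\mu$. We define $y$ and $A$ by listing the entries of $r=y-Ax$:
\begin{equation}\label{eq:core}
\begin{gathered}
r_v=2-t_v-t_v',\qquad r_v'=-\gamma t_v,\qquad r_e=1-\gamma\Delta_et+\omega-z_e,\\
r_0=1+|D|-\gamma(q-\tfrac12)-\omega,\qquad r_0'=-\gamma w .
\end{gathered}
\end{equation}
The correlations are therefore
\begin{equation}\label{eq:corr}
\begin{gathered}
c_{t_v'}=r_v,\qquad c_{t_v}=r_v-\gamma^2t_v+\gamma\sum_{e\text{ leaving }v}(r_e-r_{\bar e}),\qquad c_{z_e}=r_e,\\
c_{w'}=r_0-\sum_{e\in D}r_e,\qquad c_w=c_{w'}-\gamma^2w .
\end{gathered}
\end{equation}

For approximation, $\iota$ is the core. For a question, choose $S\subseteq[k]$ and $j\in[k]\setminus S$ with $Q(S)\ne Q(S\cup\{j\})$, which is possible because $Q$ is not constant. Let $w$ be feature $j$. For each $i\in[k]\setminus\{j\}$, add an unknown $x_i$ and a row with residual $2-x_i$ if $i\in S$, and $-x_i$ otherwise. The other core unknowns receive indices above $k$.

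The conditions defining $K_\eta$ split into those for the core and those for each added unknown. For $\eta<1$, the latter force $x_i\ne0$ exactly when $i\in S$, and they are met by $x_i=1$ for $i\in S$ and $x_i=0$ otherwise. So the answer at a point of $K_\eta$ is $Q(S)$ if $w=0$, and $Q(S\cup\{j\})$ if $w\ne0$. It remains to study $K_\eta$ for the core.

Take $H:=2N(|D|+4)$, where $N$ counts all unknowns. The matrix is square and all data entries are at most $|D|+3$ in absolute value, so $\size(\iota)\le H$. From $Ax$ one recovers first $t$ and $w$, then $t'$ and $w'$, and then $z$. This gives $\|x\|_\infty\le4\|Ax\|_\infty/\gamma$, and hence $\kappa(A)\le4\sqrt N/\gamma\le H/\gamma$.

\subsubsection{Negative instances}
Let $\eta:=\gamma/H$ and $x\in K_\eta$. We show that
\begin{equation}\label{eq:neg}
\text{all coordinates of $x$ lie in }[0,2],\quad\text{and}\quad w+w'\le\mu .
\end{equation}
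Let $x^\circ$ be the point with $t=0$, $t'=\mathbf{1}$, $z=0$, $w=0$ and $w'=\mu$. By \eqref{eq:corr}, each of its correlations is $1$ or $1-\gamma(q-\frac12)$. Thus $x$ and $x^\circ$ both lie in $K_{H\gamma}$, and Proposition~\ref{prop:kkt}(3) gives
\begin{equation}\label{eq:near}
\|A(x-x^\circ)\|_\infty\le2H\sqrt{H\gamma}\le H^{-2}.
\end{equation}
All correlations of $x$ are then at least $1-H\gamma-1/H>0$, which forces $x\ge0$. Also $t_v+t_v'\le1+H^{-2}$ by \eqref{eq:near}. As the instance is negative,
\[
\cut(t)\le(1+H^{-2})(q-1)\le q-\tfrac78 .
\]

Suppose that $\omega>0$. Then $w>0$ or $w'>0$. Since $c_{w'}\ge c_w$, in either case $c_{w'}\ge1-\eta$. For an arc $e$, either $z_e>0$ and $r_e\ge1-\eta$, or $z_e=0$ and $r_e\ge1-\gamma\Delta_et$. Hence $r_e\ge1-\eta-\gamma(\Delta_et)_+$ for all $e$. Summing over the arcs,
\[
c_{w'}\le1-\gamma(q-\tfrac12)+|D|\eta+\gamma\,\cut(t)\le1-\tfrac38\gamma+|D|\eta<1-\eta,
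\]
because $(|D|+1)\eta\le\gamma/4$. This contradiction shows that $\omega\le0$. Finally, by \eqref{eq:near},
\[
z_e=(1-r_e)-\gamma\Delta_et+\omega\le H^{-2}+2\gamma\le2,
\]
and \eqref{eq:neg} is proved.

For a question, \eqref{eq:neg} gives $w=0$. For approximation, it gives $\|x-\mathbf{1}\|_\infty\le1$. In both cases $K_\eta(\iota)$ lies in a single $G_\xi$. By Proposition~\ref{prop:kkt}(1), $\rho(\iota)\ge\gamma/H^5$.

\subsubsection{Positive instances}
Choose $t\in\{0,1\}^V$ with $q':=\cut(t)\ge q$. Put
\[
t':=\mathbf{1}-t,\qquad\omega:=\gamma\,\frac{q'-q+\frac12}{q'+1}\in(0,\gamma),\qquad z_e:=(\omega-\gamma\Delta_et)_+,
\]
and let $(w,w')$ be either $(\mu+\omega,0)$ or $(0,\mu+\omega)$. On the $q'$ arcs with $\Delta_et=1$ we have $z_e=0$ and $r_e=1-\gamma+\omega\in(0,1)$. On all other arcs $r_e=1$. By \eqref{eq:corr},
\[
c_{w'}=1-\gamma(q-\tfrac12)-\omega+q'(\gamma-\omega)=1 .
\]
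Moreover $c_{t_v'}=1$, $|c_{t_v}-1|\le\nu\gamma^2$ and $|c_w-1|\le3\gamma^2$. Both points therefore lie in $K_{H\gamma^2}\subseteq X_{H^4\gamma^2}$. One has $w=0$ and the other has $w>\mu$, so no $G_\xi$ contains both. Proposition~\ref{prop:all} gives $\rho(\iota)\le H^4\gamma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:two}, part (3)}

\subsubsection{A subroutine for polytopes}\label{sec:sub}
Let $P$ be a non-empty polytope, given by rational inequalities and contained in a closed orthant. In polynomial time we can find an answer $\xi$ with $P\subseteq G_\xi$, or report that there is none.

For approximation in $\ell^\infty$, compute the range of each coordinate on $P$. An answer exists exactly when all ranges have length at most $2\epsilon$, and then their midpoints form one.

For a question, consider each $S\subseteq[k]$, and let $P^S$ be the set of $x\in P$ that vanish on $[k]\setminus S$. Some $x\in P$ has $\supp(x)\cap[k]=S$ if and only if $P^S$ is non-empty and no coordinate in $S$ vanishes identically on $P^S$. Indeed, points of one orthant can be averaged without cancellation. Thus $\mathcal{O}(k2^k)$ linear programs list the sets $S$ that occur, and we check whether $Q$ is constant on the list.

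\subsubsection{The algorithm}
For $n=1,2,\dots$ do the following.
\begin{enumerate}
\item[1.] Put $\delta:=2^{-n}$, read $\iota_n=(y_n,A_n)$, and put $H:=\lceil\size(\iota_n)\rceil$.
\item[2.] Let $\tau$ be the least integer power of $2$ with $\tau\ge H^6\min\{\sqrt\delta,\kappa(A_n)\delta\}$. If $\tau>1/(4H)$, pass to the next $n$.
\item[3.] Compute $x^*\in\Sol(\iota_n)$ and form the polytope $P_\tau$ of Proposition~\ref{prop:poly} for $\iota_n$.
\item[4.] If $P_\tau\subseteq G_\xi$ for some $\xi$, return $\xi$.
\end{enumerate}
For $s\ge1$, we have $\kappa(A_n)\le s$ exactly when $s^2A_n\T A_n-I$ is positive semidefinite. So $\tau$ can be found in polynomial time. Since $1-H\tau>0$, the polytope $P_\tau$ lies in a closed orthant and the subroutine applies. Each stage therefore takes polynomial time in $n$ and the remaining parameters.

The algorithm is trustworthy, because $\varnothing\ne\Sol(\iota)\subseteq X_\delta(\iota_n)\subseteq P_\tau$.

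\subsubsection{A bound on the number of digits}
Write $\kappa=\kappa(A)$ and $\CC=\CC(\iota)$. Suppose that $H^6\tau\le1/\CC$. Then $\tau\le1/(4H)$, and $H^5\tau+\delta<\rho(\iota)$ since $\delta\le\tau$. As $P_\tau\subseteq X_{H^5\tau+\delta}(\iota)$, Proposition~\ref{prop:all} shows that the algorithm stops at this stage.

Next, we claim that
\[
\min\{\sqrt\delta,\kappa(A_n)\delta\}\le2H\min\{\sqrt\delta,\kappa\delta\}.
\]
If $H\kappa\delta\le1/2$, then $\|A_n-A\|_2\le1/(2\kappa)$ and so $\kappa(A_n)\le2\kappa$. Otherwise $\sqrt\delta\le1<2H\kappa\delta$. The claim holds in both cases, and it gives $\tau\le H^8\min\{\sqrt\delta,\kappa\delta\}$.

The algorithm has therefore stopped once $H^{14}\min\{\sqrt\delta,\kappa\delta\}\le1/\CC$. Since $H\le2\,\size(\iota)$, this proves \eqref{eq:digits} and the bound on the cost. Finally, $\log\min\{\CC,\kappa\}\le(\alpha-1)\log\CC+\beta\log\kappa$ whenever $\alpha\ge1$ and $\alpha+\beta\ge2$. \qed

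\subsection{Proof of Theorem~\ref{thm:two}, parts (1) \& (2)}\label{sec:red}

\textbf{Part (1).} By Lemma~\ref{lem:info}, it suffices to find inputs of bounded size with $\kappa=1$ and with $\CC$ finite but arbitrarily large. For a question, choose $S$ and $j\notin S$ with $Q(S)\ne Q(S\cup\{j\})$. Take $A=I_k$, $y_i=2$ for $i\in S$, $y_j=1+t$ with $t>0$ small, and $y_i=0$ otherwise. For $\eta<t$, all points of $K_\eta$ have support $S\cup\{j\}$, so $\rho>0$. Lowering $y_j$ to $1$ changes the answer, so $\rho\le t$. For approximation, take $m=N=1$, $A=1$ and $y=2$. Then $0<\rho\le2\epsilon$ for all small $\epsilon$.

\textbf{Part (2), existence.} For $\eta\le1/2$, the set $K_\eta$ is the union of $3^N$ polytopes, one for each $s\in\{-1,0,1\}^N$. The polytope of $s$ is given by
\[
s_ix_i\ge0,\ \ |c_i(x)-s_i|\le\eta\quad(s_i\ne0),\qquad\quad x_i=0,\ \ |c_i(x)|\le1+\eta\quad(s_i=0).
\]
At each stage with $H^4\delta\le1/2$, use $K_{H^4\delta}(\iota_n)$ in place of $P_\tau$. Compute the ranges or lists of Section~\ref{sec:sub} for every non-empty piece, and merge them. By Proposition~\ref{prop:kkt},
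\[
\Sol(\iota)\subseteq K_{H^4\delta}(\iota_n)\subseteq X_{(H^7+1)\delta}(\iota).
\]
So this algorithm is trustworthy, and it stops once $H^8\delta\le1/\CC$. It has type $(1,0)$. Its only expensive step is to optimise polynomial time computable functions of $s$. If $\PNP$, that step also takes polynomial time.

\textbf{Part (2), hardness.} Let $\Gamma$ be a polynomial time trustworthy algorithm of type $(\alpha,\beta)$, where $\alpha+\beta<2$. Given an instance of \textsc{Max-Cut}, form the input of Proposition~\ref{prop:gap} with $\gamma=H^{-L}$, for a constant integer $L\ge8$. Simulate $\Gamma$ on it with the rounding oracle.

If the instance is negative, $\Gamma$ halts within a fixed polynomial number of steps. For some constant $c_0$ depending only on $\Gamma$, it reads at most
\[
\bigl(\alpha(L+5)+\beta(L+1)+c_0\bigr)\log H
\]
digits. Choose $L$ so large that this is less than $(2L-5)\log H$. If the instance is positive, Lemma~\ref{lem:info} shows that a halting run reads at least $(2L-4)\log H-1\ge(2L-5)\log H$ digits.

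The instance is thus negative exactly when $\Gamma$ halts within the time bound after reading fewer than $(2L-5)\log H$ digits. Hence $\PNP$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
The first statement is Lemma~\ref{lem:info}(2). For the second, we turn an instance of \textsc{Max-Cut} into an input with polynomially bounded integer entries. Its condition number will be polynomially bounded if the instance is negative, and infinite if it is positive. By Lemma~\ref{lem:info}(1), an algorithm as in the theorem, run with the rounding oracle, halts in polynomial time in the first case and never in the second. It would therefore decide \textsc{Max-Cut}.

\begin{lemma}\label{lem:embed}
Suppose that $Ax=b$ has a non-negative solution, and that $a_i\T r^\circ=1$ for every non-zero column $a_i$. Let $\iota:=(b+r^\circ,A)$, $H\ge\size(\iota)$, $0<\zeta\le1/(2H)$ and $\delta:=\zeta^2/H^7$.
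\begin{enumerate}
\item Every $x\ge0$ that vanishes at the zero columns and satisfies $Ax=b$ is in $\Sol(\iota)$.
\item Every $x\in X_\delta(\iota)$ is non-negative, vanishes at the zero columns and satisfies $\|Ax-b\|_\infty\le\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is (L2). In (2) we have $x\in K_\eta$ with $\eta=\zeta^2/H^3$. Comparing $x$ with a minimiser from (1), Proposition~\ref{prop:kkt}(3) gives $\|Ax-b\|_2\le2H\sqrt\eta\le\zeta$. At a zero column $c_i(x)=0$, so $x_i=0$. At any other column $c_i(x)\ge1-H\zeta>0$, so $x_i\ge0$.
\end{proof}

\subsubsection{Incoherent questions and the number of features}
Choose $S\subseteq[k]$ and distinct $i,j\in S$ with $Q(S\setminus\{i\})=Q(S\setminus\{j\})\ne Q(S)$. For the number of features, take $k=2$ and $S=\{i,j\}=\{1,2\}$. With $M:=3|D|$, let $Ax=b$ be the system
\begin{gather*}
x_i+x_j=1,\qquad x_l=1\quad(l\in S\setminus\{i,j\}),\qquad t_v+t_v'=1\quad(v\in V),\\
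z_e+z_e'-\Delta_et=M\quad(e\in D),\qquad\sum_{e\in D}z_e=q(M+1).
\end{gather*}
The features in $[k]\setminus S$ receive zero columns. Let $r^\circ$ be $0$ in the last row and $1$ in all others. Each vertex has as many entering as leaving arcs, so $a\T r^\circ=1$ for every non-zero column $a$. There is a non-negative solution with $t=0$ and $z_e=q(M+1)/|D|\le M$. Apply Lemma~\ref{lem:embed} with $H:=\size(\iota)$ and $\zeta:=1/(2H)$. Note that $(3|D|+1)\zeta<1$.

The first $m-1$ rows correspond to the disjoint \emph{blocks} $\{x_i,x_j\}$, $\{x_l\}$, $\{t_v,t_v'\}$ and $\{z_e,z_e'\}$. Every $x\in X_\delta$ has a non-zero entry in each block. For the last kind this is because $t\in[0,1+\zeta]^V$, so that $z_e+z_e'\ge M-1-2\zeta>0$.

\emph{Negative instances.} Suppose that some $x\in X_\delta$ has exactly one non-zero entry in each block $\{t_v,t_v'\}$ and $\{z_e,z_e'\}$. Then $t$ is within $\zeta$ of some $\bar t\in\{0,1\}^V$. Let $D':=\{e\mid z_e\ne0\}$. For $e\in D'$, the number $z_e$ is within $3\zeta$ of $M+\Delta_e\bar t$. By the last row, the integer
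\[
M(|D'|-q)+\Bigl(\sum_{e\in D'}\Delta_e\bar t-q\Bigr)
\]
has absolute value at most $(3|D|+1)\zeta<1$, so it is zero. The second bracket has absolute value at most $2|D|<M$, so both brackets vanish. But then $\cut(\bar t)\ge q$, a contradiction.

Every $x\in X_\delta$ thus has two non-zero entries in one of these blocks. Each input within $\delta$ of $\iota$ has a basic minimiser, which has at most $m$ non-zero entries. That minimiser must have exactly $m$, and exactly one of $x_i,x_j$ is among them. So the answer $Q(S\setminus\{i\})$, respectively $m$, is correct for all these inputs. Hence $\CC(\iota)\le1/\delta=4H^9$.

\emph{Positive instances.} Choose $t\in\{0,1\}^V$ and a set $D'$ of $q$ arcs with $\Delta_et=1$. Set $z_e'=0$ on $D'$, $z_e=0$ off $D'$, and $(x_i,x_j)=(1,0)$, and solve for the other unknowns in the blocks. This gives a minimiser with one non-zero entry in each block. Its columns form a unit triangular matrix in the first $m-1$ rows, so it is basic. Its answer is $Q(S\setminus\{j\})$, respectively $m-1$.

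Now change $(x_i,x_j)$ to $(\frac12,\frac12)$. For a small $s>0$, add $s$ to the last entry of $a_j$ and $s/2$ to the last entry of $y$. The residual is still $r^\circ$, and the correlations are unchanged because the last entry of $r^\circ$ is $0$. So the new point is a minimiser of the new input. Its $m$ columns are independent, as columns $i$ and $j$ now differ by a non-zero multiple of the last unit vector. Its answer is $Q(S)$, respectively $m$.

By Lemma~\ref{lem:basic}(1), each of two different answers is the only correct one at inputs arbitrarily close to $\iota$. Hence $\CC(\iota)=\infty$.

\subsubsection{Approximation in $\ell^p$ with $p<\infty$}
Apply Lemma~\ref{lem:embed}, with $r^\circ=\mathbf{1}$, $H:=\size(\iota)$ and $\zeta:=1/(4pH^2)$, to the system
\[
t_v+t_v'=1\quad(v\in V),\qquad z_e-\Delta_et=1\quad(e\in D).
\]
Its non-negative solutions $x(t)$ are parametrised by $t\in[0,1]^V$. They form a set symmetric about $\xi:=x(\frac12\mathbf{1})$. The function $\|x(t)-\xi\|_p^p$ is convex, and equals $2^{1-p}\nu+2\,\cut(t)$ on $\{0,1\}^V$. Denote its maximum by $R^p$. By bisection, find a rational $\epsilon>0$ of bit-size $\mathcal{O}(\log\nu)$ with
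\[
2q-\tfrac32\le\epsilon^p-2^{1-p}\nu\le2q-\tfrac12 .
\]
If the instance is positive, then $R>\epsilon$ and two minimisers are $2R$ apart. Proposition~\ref{prop:all} gives $\CC(\iota)=\infty$.

If it is negative, then $R^p\le\epsilon^p-\frac12$, so $\epsilon-R\ge1/(2p\epsilon^{p-1})\ge1/(2pH)$. Let $x\in X_\delta$, and put $\hat t_v:=\min\{t_v,1\}$. Lemma~\ref{lem:embed}(2) gives $\|x-x(\hat t)\|_\infty\le3\zeta$. Therefore $\|x-\xi\|_p\le R+3N\zeta\le\epsilon$, and $\CC(\iota)\le1/\delta=16p^2H^{11}$. \qed

\subsection{Proof of Theorem~\ref{thm:LP}}
Now $\iota=(A,b,f)$ is a linear program. An \emph{optimal triple} $(x,u,s)$ satisfies $Ax=b$, $A\T u+s=f$, $x,s\ge0$ and $x\T s=0$. By duality, the minimisers are the first components of optimal triples.

\subsubsection{Bounding the solutions}
Let $\theta(\iota):=\min\{\theta_1,\theta_2\}$, where
\[
\theta_1:=\min_{x\ge0,\ \|x\|_1=1}\max\{\|Ax\|_\infty,f\T x\},\qquad
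\theta_2:=\min_{\|u\|_\infty=1}\max\{0,a_1\T u,\dots,a_N\T u,-b\T u\}.
\]
It can be computed from $2m+1$ linear programs, and $|\theta(\iota)-\theta(\iota')|\le m\|\iota-\iota'\|$. The next lemma is a version of results in \cite{Ren94,FV}.

\begin{lemma}\label{lem:theta}
We have $\theta/m\le\rho_{\mathrm R}\le\theta$. If $H\ge\max\{1,\|b\|_1,\|f\|_1,1/\theta\}$, then every optimal triple satisfies $\|x\|_1,\|u\|_\infty\le H^4$.
\end{lemma}

\begin{proof}
A program with no minimiser is primal or dual infeasible, so it has $\theta=0$ by Farkas' lemma. This gives $\rho_{\mathrm R}\ge\theta/m$.

If $x$ attains $\theta_1$ and $\theta'>\theta_1$, replace $A$ by $A-(Ax)\mathbf{1}\T$ and $f$ by $f-\theta'\mathbf{1}$. Then $x$ certifies dual infeasibility. If $u$ attains $\theta_2$, with $|u_l|=1$, and $\theta'>\theta_2$, subtract $\theta'u_l$ from each entry in row $l$ of $A$ and add $\theta'u_l$ to $b_l$. Then $u$ certifies primal infeasibility. Hence $\rho_{\mathrm R}\le\theta$.

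For an optimal triple with value $v=f\T x=b\T u$, homogeneity gives $\theta\|x\|_1\le\max\{H,v\}$ and $\theta\|u\|_\infty\le\max\{H,-v\}$. According to the sign of $v$, one of the two norms is at most $H^2$. So $|v|\le H^3$, and both norms are at most $H^4$.
\end{proof}

\subsubsection{Enclosing the coordinates}
Suppose that $0<\delta\le1$, $\theta(\iota)\ge2m\delta$ and $H\ge\max\{\size(\iota),2/\theta(\iota)\}$. With $\eta:=H^5\delta$, let $\Pi$ be the polytope of all $(x,u,s)$ such that
\begin{gather*}
x,s\ge0,\qquad\|x\|_1\le H^4,\qquad\|u\|_\infty\le H^4,\\
\|Ax-b\|_\infty\le\eta,\qquad\|A\T u+s-f\|_\infty\le\eta,\qquad f\T x-b\T u\le\eta .
\end{gather*}
Let $L_j$ be the minimum of $x_j$ on $\Pi$. Let $U_j:=0$ if $s_j>0$ throughout $\Pi$, and otherwise let $U_j$ be the maximum of $x_j$ on $\Pi$.

\begin{lemma}\label{lem:box}
Under these assumptions the following hold.
\begin{enumerate}
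\item Every program within $\delta$ of $\iota$ has a minimiser. Its optimal triples lie in $\Pi$ and satisfy $L_j\le x_j\le U_j$ for all $j$.
\item For each $j$ there are programs $\iota^-,\iota^+$ within $H^8\sqrt\delta$ of $\iota$ such that $x_j\le L_j$ on $\Sol(\iota^-)$ and $x_j\ge U_j$ on $\Sol(\iota^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A program within $\delta$ of $\iota$ has $\theta\ge1/H$, so Lemma~\ref{lem:theta} applies to it. At one of its optimal triples, each of the three errors in the definition of $\Pi$ is at most $(m+1)H^4\delta\le\eta$. Together with $x_js_j=0$, this gives (1).

For (2), put $\zeta:=H^5\sqrt\delta$. Every point of $\Pi$ satisfies
\[
x\T s=x\T(A\T u+s-f)+(f\T x-b\T u)+u\T(b-Ax)\le(m+2)H^4\eta\le\zeta^2 .
\]
So $\min\{x_i,s_i\}\le\zeta$ for all $i$. \emph{Round} the point by setting the smaller of $x_i,s_i$ to zero for each $i$. The result $(\tilde x,u,\tilde s)$ is an optimal triple of $(A,A\tilde x,A\T u+\tilde s)$. This program is within $\eta+H\zeta\le H^7\sqrt\delta$ of $\iota$.

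We also use the following fact. If $\tilde x$ is a minimiser and $f_j$ is raised by any positive amount, all new minimisers have $x_j\le\tilde x_j$. If $f_j$ is lowered, they have $x_j\ge\tilde x_j$. This follows by adding the two optimality inequalities.

To obtain $\iota^-$, round a point with $x_j=L_j$, and then raise $f_j$ slightly. If $U_j=0$, take $\iota^+=\iota$. If $U_j>\zeta$, round a point with $x_j=U_j$. If $0<U_j\le\zeta$, round a point with $s_j=0$. In the last two cases $\tilde s_j=0$ and $\tilde x_j+\zeta\ge U_j$. Increase $\tilde x_j$ by $\zeta$ and add $\zeta a_j$ to the right-hand side, which preserves optimality. Lowering $f_j$ slightly gives $\iota^+$.
\end{proof}

\subsubsection{The algorithms}
At stage $n$, put $\delta:=2^{-n}$. If $\theta(\iota_n)\ge2m\delta$, compute the numbers $L_j,U_j$ for $\iota_n$, using the least admissible integer $H$. For the question, return ``yes'' if $L_1>0$ and ``no'' if $U_1=0$. For approximation, return the midpoints of the intervals $[L_j,U_j]$ if all have length at most $2\epsilon$. By Lemma~\ref{lem:box}(1), this is trustworthy.

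Once $\delta\le1/(4m\CR(\iota))$, Lemma~\ref{lem:theta} gives $\theta(\iota_n)\ge3/(4\CR(\iota))\ge2m\delta$, and $H\le2\,\size(\iota)\CR(\iota)$. If such a stage returns nothing, then for some $j$ no answer is correct for both programs in Lemma~\ref{lem:box}(2). Thus $\rho(\iota)\le\delta+H^8\sqrt\delta$. This gives a polynomial time algorithm with $\alpha=2$.

For $\alpha=1$, let $L_j$ and $U_j$ instead be the extremes of $x_j$ on $\Pi\cap\{x\T s=0\}$, which is a union of $2^N$ polytopes. Part (1) of Lemma~\ref{lem:box} still holds. No rounding is needed in part (2), which now holds with distance $2H^5\delta$ after a slight change of $f_j$. If $\PNP$, these extremes can be computed in polynomial time.

To exclude $\alpha<1$, minimise $x_1+x_2$ subject to $x_1-x_2=b$ and $x\ge0$, where $0<b\le\frac12$. Here $\theta=1$, so $\CR=1$. For the question, $0<\rho\le b$. For approximation with $b=\frac12$ and small $\epsilon$, $0<\rho\le2\epsilon$. Let $b$, respectively $\epsilon$, tend to zero and apply Lemma~\ref{lem:info}.

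\subsubsection{Hardness for $\alpha<2$}
Given an instance of \textsc{Max-Cut}, orient each edge in one way. Let $\iota$ be the program
\begin{gather*}
\text{minimise}\quad\gamma\sum_{e\in E}(z_e+z_e')+\tfrac\gamma2(w+w')\quad\text{subject to}\\
t_v+t_v'=1\quad(v\in V),\qquad z_e-z_e'-\gamma\Delta_et=0\quad(e\in E),\\
w-w'-\sum_{e\in E}(z_e+z_e')=-\gamma(q-\tfrac12),\qquad h+h'-w=2-\tfrac\gamma4,\\
\sigma+(\text{the sum of all other unknowns})=\nu+3,
\end{gather*}
in non-negative unknowns, with $x_1=w$. It has $m=\nu+|E|+3$ rows. Let $H$ be the larger of $(m+N)(\nu+4)$ and $16m(\nu+5)$, and let $0<\gamma\le1/H$. Then $\size(\iota)\le H$.

\emph{Renegar's condition number is small.} The last row gives $\theta_1\ge1$. Let $\|u\|_\infty=1$ and $\zeta:=1/(8m)$. Solve $Ax=b+\zeta u$ with $t=0$, $h=0$, $\min\{z_e,z_e'\}=0$ and $\min\{w,w'\}=0$. The unknowns other than $\sigma$ are non-negative, and their sum is at most $\nu+2+3m\zeta+2\gamma q\le\nu+3-\zeta$. So $x\ge0$ and $\|x\|_1\le\nu+4$. Since $\zeta\le x\T A\T u-b\T u$, we get $\theta_2\ge\zeta/(\nu+5)$. Hence $\theta\ge2/H$ and $\CR(\iota)\le H^2$.

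\emph{Negative instances.} Put $\delta:=\gamma/H^6$, so that $\eta=\gamma/H$. Let $(x,u,s)$ be an optimal triple of a program within $\delta$ of $\iota$. It lies in $\Pi$ by Lemma~\ref{lem:box}(1). The columns of $A$ satisfy
\[
a_{z_e}+a_{z_e'}=2a_{w'},\qquad a_w+a_{w'}+a_h=3a_\sigma,\qquad a_h=a_{h'} .
\]
Combining these identities with $\|A\T u+s-f\|_\infty\le\eta$ and $s\ge0$ gives
\[
s_{z_e}+s_{z_e'}\ge\gamma-4\eta>0,\qquad s_w+s_{w'}+\min\{s_h,s_{h'}\}\ge\gamma-6\eta>0 .
\]
Since $h+h'>0$, complementarity gives $\min\{s_h,s_{h'}\}=0$. It then gives $z_ez_e'=0$ and $ww'=0$. Thus $z_e+z_e'\le\gamma|\Delta_et|+\eta$. As $t\in[0,1+\eta]^V$,
\[
w-w'\le\gamma(1+\eta)(q-1)-\gamma(q-\tfrac12)+(|E|+1)\eta<0,
\]
so $w=0$. The equations now give $h+h'\le2-\gamma/4+\eta\le2$, $w'\le\gamma q+\eta$ and $\sigma\le1+(\nu+2)\eta+\gamma/4$. All coordinates of $x$ therefore lie in $[0,2]$. For both tasks, with $\epsilon=1$, we conclude that $\CC(\iota)\le H^6/\gamma$.

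\emph{Positive instances.} Fix $t\in[0,1]^V$ and put $Z:=\sum_e(z_e+z_e')$, so that $Z\ge\gamma\,\cut(t)$. The cost is at least $\gamma Z+\frac\gamma2|Z-\gamma(q-\frac12)|$, which increases strictly with $Z$. For this $t$, the cost is therefore least exactly when $Z=\gamma\,\cut(t)$ and $ww'=0$, a choice that leaves $\sigma>0$. The least cost is
\[
\gamma^2\bigl(\cut(t)+\tfrac12|\cut(t)-q+\tfrac12|\bigr).
\]
Its Lipschitz constant in the $\ell^1$ norm is less than $2\nu\gamma^2$.

Given $\bar t\in\{0,1\}^V$, add $2\nu\gamma^2$ to the cost of $t_v$ if $\bar t_v=0$, and to the cost of $t_v'$ if $\bar t_v=1$. This adds $2\nu\gamma^2\|t-\bar t\|_1$ to the objective, and so forces $t=\bar t$. Take first $\bar t=0$, and also give $h$ the cost $\gamma^2$. All minimisers then have $w=h=0$. Take next a $\bar t$ with $\cut(\bar t)\ge q$, and give $h'$ the cost $\gamma^2$. All minimisers then have $w\ge\gamma/2$ and $h>2$. In neither task is any answer correct for both programs. Hence $\CC(\iota)\ge1/(H\gamma^2)$.

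With $\gamma=H^{-L}$ and $L$ a large constant, the simulation in Section~\ref{sec:red} now shows that a polynomial time algorithm with $\alpha<2$ implies $\PNP$. \qed

\end{document}
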